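# How Many Neurons a Time-Delayed Reservoir Needs for a Finely Sampled Flow: A Square-Root Law in the Number of Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time delays in the readout allow a reservoir computer to work with fewer neurons, but it has not been known how many must remain. We determine this number, up to a constant factor, for the autonomous reconstruction of smooth flows with hyperbolic equilibria on closed manifolds. The weights may be designed, the number of lags is unrestricted, and the sampling step may be small. The network must carry an attracting copy of the state space, with dynamics and a scalar output that are $C^1$-close to the given ones. If the flow has $E$ equilibria, then $8+6\lceil\sqrt E\rceil$ tanh neurons achieve every accuracy, whereas for a generic observable fewer than $\sqrt E-1$ cannot. The dimension and the entropy of the flow enter neither bound. In particular, eight neurons with constant weights, updated once per sample, suffice for every such flow without equilibria.

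---

Reservoir computing (RC) models a dynamical system by driving a recurrent network with observations, fitting a linear readout, and feeding the readout back so that the network runs by itself [1]. Its main hardware cost is the number of nonlinear nodes. Reading each node at several past times reduces this cost in experiments [2–4]. Duan *et al.* [2] explained the reduction through embedding theory and proposed that neurons and lags can be exchanged. They reconstructed a chaotic gene regulation model with one neuron, but found one neuron insufficient for the Lorenz system. This leaves two questions. How far can the exchange be pushed? Which property of the system stops it?

An embedding argument cannot settle these questions. It ensures that the delayed state determines the future, but it supplies neither a *linear* readout nor a *stable* closed loop. Universal approximation theorems [5] and realization theorems for attractors [6,7] let the number of neurons grow with the system and the accuracy. Linear prediction from one delayed observable is governed by spectral conditions on the dynamics [8]. A single node can also imitate a large network by playing the roles of its neurons in turn. This is done with an external periodic mask [9], with weights modulated by a clock [10], or, for feedforward networks, with many intermediate autoregressive steps [11]. In these schemes the activity of the node depends on its position in a schedule, whereas the embedding picture requires it to be a function of the state of the system alone.

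In this Letter, we answer both questions for finely sampled flows and designed weights. Delays can replace all but a bounded number of neurons, except for a cost due to the equilibria. That cost is of the order of the square root of their number.

We begin with the closed loop. With unit leakage factor and constant offsets allowed, a time-delayed RC of $q$ neurons has the form

$$
\boldsymbol r_k=\tanh\Big(\boldsymbol b+\sum_{j=1}^{L}W_j\boldsymbol r_{k-j}\Big),\qquad
y_k=c_0+\sum_{j=1}^{L}\boldsymbol c_j\cdot \boldsymbol r_{k-j},
\tag{1}
$$

where $\boldsymbol r_k\in\mathbb R^q$. The matrices $W_j$ collect the recurrent weights $W_{\rm res}$ and the feedback $W_{\rm in}W_{\rm out}$. Let $\mathcal T$ be the map that advances $(\boldsymbol r_{k-1},\dots,\boldsymbol r_{k-L})\in\mathbb R^{qL}$ by one step, and regard $y$ as an affine function on $\mathbb R^{qL}$.

Suppose that a $C^1$ map $\Phi$ restricts to a diffeomorphism of a compact $C^1$ submanifold. We call the submanifold *normally attracting* if, for some $j\ge1$,

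$$
\|D\Phi^j\|_{\rm normal}\cdot\max\big\{1,\|(D\Phi^j|_{\rm tangent})^{-1}\|\big\}<1
$$

at each of its points. The normal norm is that of the induced map on the quotient by the tangent space. Such a manifold attracts all nearby orbits.

Let $X$ be a smooth vector field on a closed connected manifold $M$, let $\varphi^t$ be its flow, and let $h\in C^\infty(M)$ be an observable. We say that (1) *reconstructs $(X,h)$ with step $\Delta=1/N$ and accuracy $\varepsilon$* if there are a $C^1$ embedding $\Psi:M\to\mathbb R^{qL}$ and a $C^1$ diffeomorphism $f$ of $M$ such that:

1. $\mathcal T\circ\Psi=\Psi\circ f$, and $\Psi(M)$ is normally attracting;
2. $f^k$ is within $\varepsilon$ of $\varphi^{k\Delta}$ in $C^1$ for $0\le k\le N$;
3. $y\circ\Psi$ is within $\varepsilon$ of $h$ in $C^1$.

Let $q(X,h)$ be the least number of neurons with which every accuracy can be achieved. The weights and the integers $L,N$ may depend on the accuracy.

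**Theorem 1.** *Suppose that $X$ has exactly $E\ge0$ equilibria, all hyperbolic.*

*(a) For every $h$,*
$$q(X,h)\le 8+6\lceil\sqrt E\,\rceil .$$
*For each accuracy, every sufficiently large $N$ can be used, with $L\Delta$ bounded independently of $N$.*

*(b) For all $h$ in an open and dense subset of $C^\infty(M)$,*
$$q(X,h)\ge\sqrt E-1 .$$

The proof is given in the Supplemental Information below.

The networks in (a) can be implemented with delays in the output layer only, as in [2]. Take any $W_{\rm res}$ of norm less than one and any $W_{\rm in}$ with a right inverse $W_{\rm in}^{+}$. Through $\Psi$, the expression $W_{\rm in}^{+}(\boldsymbol b+\sum_jW_j\boldsymbol r_{k-j}-W_{\rm res}\boldsymbol r_{k-1})$ defines a vector of observables on $M$. When driven by these observables along an orbit of $f$, the contracting reservoir synchronizes to $\Psi$. Its delayed affine readout predicts them exactly, and closing the loop gives (1).

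A few examples show the range of the theorem. Without delays, an embedding needs at least $\dim M$ neurons. With delays, eight suffice for the geodesic flow on the unit tangent bundle of any closed connected manifold of dimension at least two. The classical Lorenz system extends from a trapping ellipsoid to the three-sphere with one additional source, so twenty neurons suffice at every accuracy. Finally, the product of any flow with a rotation of the circle has no equilibria. Hence *eight neurons suffice for every smooth flow on $M$ if the network may carry one extra phase variable.*

The mechanism is as follows. A neuron of high gain emits a sharp pulse whenever a slow signal crosses zero. Filtered copies of this pulse sample the recent past and present the samples to a second neuron, which evaluates an arbitrary function of them in a short burst. The result is then distributed over the near future.

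The crossings cannot in general form a regular clock, because a flow need not have a global cross-section. They appear and disappear at tangencies, and this threatens $C^1$ control. However, the high-frequency content of a pulse vanishes to infinite order with the slope of the crossing, so the tangencies do no harm. At an equilibrium there are no pulses at all. The delays then collapse to their sum, and only $(q+1)^2$ parameters remain to fit $E$ output values.

In conclusion, for finely sampled flows and generic scalar observables, the least size of a time-delayed reservoir is of order $1+\sqrt E$. The theorem concerns existence. It does not assert that regression on arbitrary sensors finds these networks, and it gives no bounds on the weights, the required sampling rate, or the tolerance to noise. We do not know whether eight can be lowered to one.

---

## Supplemental Information

### S1. Circuits

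A *filter* is convolution with a compactly supported finite signed measure on $[0,\infty)$. Delays are filters. A *circuit* is a finite acyclic network of tanh, square and product nodes acting on continuous-time signals. Each argument of a node is a constant plus a sum of filtered inputs and filtered earlier nodes.

With $\sigma(x)=\tanh(1+x)$, Taylor's formula gives

$$
x^2=\lim_{\eta\to0}\frac{2[\sigma(\eta x)-\sigma(0)-\eta\sigma'(0)x]}{\eta^2\sigma''(0)},\qquad
xy=\lim_{\eta\to0}\frac{\sigma(\eta x+\eta y)-\sigma(\eta x-\eta y)-2\eta\sigma'(0)y}{2\eta^2\sigma''(0)}
\tag{S1}
$$

in $C^1$ on bounded sets. Thus a square costs one neuron and a product costs two. Our outputs will be sums of filtered products, each having a factor $y$ that is a constant plus filtered tanh nodes. After the substitution (S1), every output is therefore a constant plus filtered neurons, with no direct path from the inputs.

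A set of smooth signals is *bounded* if the derivatives of each order are uniformly bounded on $\mathbb R$. To *approximate* an operator on a bounded set means to approximate its values and its directional derivatives, uniformly in time and over base points and directions in the set.

### S2. Approximation with a fixed number of nodes

Fix $\delta>0$, $R>7\delta$, a function $\chi\in C_c^\infty((-R,-R+\delta))$, and a smooth even function $\omega$ vanishing near $0$. Put

$$\mathcal N(g)=\sum_{g(\tau)=0}\chi(\tau)\,\omega(g'(\tau)).$$

Only zeros with slope bounded away from zero contribute, so $\mathcal N$ is a $C^1$ functional on $C^2[-R,-6\delta]$.

**Proposition.** *Let $\mathcal G_i$ be finitely many $C^1$ functionals on $C^2([-R,-6\delta];\mathbb R^2)$, and let $t_i\ge0$. On any bounded set, the operator*

$$(s,g)\longmapsto\sum_i(\mathcal N\mathcal G_i)\big((s,g)(t-t_i+\cdot)\big)$$

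*can be approximated arbitrarily well by circuits with two tanh nodes, two squares and one product, and with memory at most $2R+\max_i t_i$. Two such operators can be approximated together with one more product.*

*Proof.* Throughout, $\tau$ runs over the simple zeros of $g$, and $a=a_\tau=g'(\tau)$. The symbol $D$ denotes a directional derivative in $(s,g)$, with $\tau$ moving along with $g$. The implicit function theorem and Rolle's theorem give, for distinct zeros $\tau,\tau'$,

$$
|D\tau|\le \frac C{|a_\tau|},\qquad|\tau-\tau'|\ge\frac{|a_\tau|}C,\qquad\text{and hence}\quad\sum_{\tau\in[t,t+1]}|a_\tau|\le C .
\tag{S2}
$$

**Step 1: reduction to finitely many samples.** Sample $s(\tau+\cdot)$ and $g(\tau+\cdot)$ on a uniform grid in $[-\delta,R-6\delta]$. List the samples as $S_\tau=(S_1,\dots,S_J)$, where $S_j$ is either $s(\tau+d_j)$ or $g(\tau+d_j)$. Let $IS$ be the pair of Bernstein polynomials with data $S$, and set

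$$G_i(\tau,S)=\mathcal G_i\big((IS)(\cdot-\tau)\big),\qquad\tau\in[-R,-R+\delta].$$

Bernstein polynomials converge in $C^3$, uniformly on bounded sets, and bounded sets are precompact on finite intervals. Thus, as the grid is refined, $G_i(\tau,S_\tau)-\mathcal G_i(s,g)$ tends to zero together with its first derivatives in $\tau$ and in $(s,g)$.

Fix a fine grid. Mollify $\chi G_i$ in $\tau$, replace the integral by a Riemann sum, and approximate its coefficients in $C^1$ by polynomials in $S$. It then suffices to approximate operators of the form

$$
\sum_\tau\sum_l Y_l(a_\tau,S_\tau)\,k_0(t-\tau-e_l),\qquad Y_l(a,S)=\omega(a)p_l(S).
\tag{S3}
$$

Here the $p_l$ are finitely many polynomials, $k_0\in C_c^\infty((0,\delta))$, and $R-2\delta\le e_l\le R+\max t_i$.

Define
$$\|Y\|_*=\sup a^{-2}\big(|Y|+|\nabla Y|\big),$$
with the supremum over $0<|a|\le C$ and $|S|\le C$. By (S2), a change of the $Y_l$ that is small in this norm changes both the sum (S3) and its termwise derivative by a small amount.

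**Step 2: choice of the filters.** Let $u_a(\theta)=a\operatorname{sech}^2(a\theta)$ and $S_0=1$. The *spectrum* of a function is the support of its Fourier transform. We claim that there are real Schwartz functions $P_0,\dots,P_J$ and $Q_l$, with spectra in $\{0.9<|\xi|<1.1\}$, such that the $P_j$ have pairwise disjoint spectra, so do the $Q_l$, and

$$
\int\tanh\Big(\sum_{j=0}^JS_j\,P_j*u_a\Big)\,(Q_l*u_a)\,d\theta
\tag{S4}
$$

is as close as we wish to $\omega(a)p_l(S)$ in $\|\cdot\|_*$.

We have
$$\hat u_a(\xi)=\operatorname{sgn}(a)\frac{2x}{\sinh x},\qquad x=\frac{\pi\xi}{2|a|}.$$
For $\xi$ near $1$, this function and all its derivatives vanish to infinite order at $a=0$. Put $A=\hat u_a(1)$. The map $|a|\mapsto A^2$ is a diffeomorphism from $(0,\infty)$ onto $(0,4)$.

Write $\langle\cdot\rangle$ for the mean over $\theta\in[0,2\pi]$, and let $\mathcal D(x)=\langle\tanh(x\cos\theta)\cos\theta\rangle$. All odd Taylor coefficients of $\mathcal D$ are nonzero, because those of $\tanh$ are. Consider the $\|\cdot\|_*$-closed span of the functions

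$$A\,\mathcal D\Big(A\sum_{j=0}^J\lambda_jS_j\Big),\qquad\lambda\in\mathbb R^{J+1}.$$

Differentiating $2n+1$ times at $\lambda=0$, as in [12], shows that this span contains $A^{2n+2}p(S)$ for every polynomial $p$ of degree at most $2n+1$. Fix $n$ with $2n+1\ge\deg p_l$. The function $\omega/A^{2n+2}$ is a smooth function of $A^2$, so it is a $C^1$ limit of polynomials in $A^2$. Hence $\omega p_l$ lies in the closed span. Choose finite approximations

$$
\omega p_l\approx\sum_{n}c_{nl}\,A\,\mathcal D\Big(A\sum_j\lambda_{nj}S_j\Big),
\tag{S5}
$$

where $n$ now ranges over a finite set of integers common to all $l$.

Choose complex Schwartz functions $\zeta_j$ with disjoint compact spectra and $\zeta_j(n)=\lambda_{nj}$. This is possible because distinct exponentials are linearly independent on every interval. With $Z=\sum_jS_j\zeta_j$, the right side of (S5) equals

$$
\operatorname{Re}\int\rho_l(\vartheta)\;A\Big\langle\tanh\big(A\operatorname{Re}(e^{{\rm i}\theta}Z(\vartheta))\big)e^{{\rm i}\theta}\Big\rangle\,d\vartheta
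\tag{S6}
$$

when $\rho_l$ is the measure with masses $c_{nl}$ at the points $n$.

The factor multiplying $\rho_l$ is continuous and rapidly decreasing in $\vartheta$ with respect to $\|\cdot\|_*$. We may therefore replace $\rho_l$ by a Schwartz function with compact spectrum, at a small cost. Next multiply $\hat\rho_l(\xi)$ by $m_l(B\xi)$, where the $m_l$ are smooth, $2\pi$-periodic, of mean one, and have disjoint supports. This adds $\sum_{n\ne0}\hat m_l(n)\rho_l(\cdot+nB)$ to $\rho_l$, and the effect on (S6) tends to zero as $B\to\infty$. The $\rho_l$ now have disjoint compact spectra.

Finally, for small $\mu>0$, set
$$P_j(\theta)=\operatorname{Re}\big(e^{{\rm i}\theta}\zeta_j(\mu\theta)\big),\qquad Q_l(\theta)=\mu\operatorname{Re}\big(e^{{\rm i}\theta}\rho_l(\mu\theta)\big).$$
Their spectra are as required. Fourier inversion gives, for every $n$,
$$P_j*u_a-AP_j=O\big(\mu|a|^n(1+|\mu\theta|)^{-n}\big).$$
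The same bound holds for the $a$-derivative, and for $Q_l/\mu$ in place of $P_j$. Putting $\vartheta=\mu\theta$ and averaging over the fast phase shows that (S4) tends to (S6) in $\|\cdot\|_*$ as $\mu\to0$. This proves the claim, and we fix these functions.

**Step 3: the pulses.** Let $K\to\infty$. A signal is *negligible* if it and its $D$-derivative are $O(K^{-n})$ for all $n$. A *train with delay $d$ and profile $U$* is a signal

$$\sum_\tau U_K\big(K(t-\tau-d)\big)+\text{negligible},$$

where $U_K$ and $U$ depend on $(s,g,\tau)$ and satisfy three conditions:

- $U_K=0$ when $|a_\tau|\le K^{-1/8}/2$;
- $|\partial_\theta^jU_K|+|D\partial_\theta^jU_K|\le C_{j,n}|a_\tau|^n(1+|\theta|)^{-n}$ for all $j,n$;
- $U_K-U$ obeys the same bounds with constants tending to zero.

The first tanh node is $r=\tanh(Kg)$. We claim that, if $P$ is a Schwartz function whose spectrum is compact and avoids $0$, then

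$$
\big(KP'(K\cdot)*r\big)(t)=\int P\big(K(t-t')\big)\,r'(t')\,dt'
\tag{S7}
$$

is a train with delay $0$ and profile $P*u_a$. We use that $P$ has Schwartz primitives of every order.

Let $\chi_0$ be a smooth cutoff equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. First consider the part $r'\chi_0(K^{1/8}g')$ of $r'$. On its support, $|Kg^{(j)}|\le C_jK^{7j/8}$ for all $j\ge1$. Its $n$th time derivative is therefore $O(K^{2+7n/8})$, with or without $D$. Integrating by parts $n$ times in (S7) gains $K^{-n}$, so this part is negligible.

On the support of the remaining part, $|g'|\ge K^{-1/8}$. Such a point has at most one zero of $g$ within distance $2K^{-1/2}$. If it has none within distance $K^{-1/2}$, then $|Kg|\ge K^{3/8}/2$, and $r'$ is negligible there. Thus (S7) has the stated form with $U_K=P*B_K$, where

$$B_K(\theta)=\chi_0(K^{-1/2}\theta)\,\Big[\big(1-\chi_0(K^{1/8}g')\big)\,g'\operatorname{sech}^2(Kg)\Big](\tau+\theta/K).$$

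This vanishes if $|a|\le K^{-1/8}/2$. Otherwise $g'=a(1+o(1))$ on its support, and the $j$th $\theta$-derivative of $Kg(\tau+\theta/K)$ is $O(|a|^j)$ for $j\ge1$. Derivatives of the cutoffs obey the same bound. Hence

$$|\partial_\theta^nB_K|\le C_n|a|^{n+1}e^{-|a\theta|}.$$

Applying $D$ costs at most a factor $C|a|^{-2}(1+|\theta|)$. To see this, use (S2), the identity
$$Kg(\tau+\theta/K)=\theta\int_0^1g'(\tau+x\theta/K)\,dx,$$
and the bound $K^{1/8}\le C/|a|$, which holds wherever $\chi_0'(K^{1/8}g')\neq0$.

Now integrate by parts repeatedly in $P*B_K$, and use $e^{-|a\theta|}\le C_j|a|^{-j}(1+|\theta|)^{-j}$. This gives the required bounds on $U_K$. For $|a|$ bounded below, $B_K\to u_a$ and $DB_K\to Du_a$ uniformly, with any polynomial weight. For small $|a|$, a spare power of $|a|$ in the bounds gives the required convergence. This proves the claim.

Trains obey four rules.

- **(i)** Convolution with $KP(K\cdot)$, for any Schwartz function $P$, turns the profile $U$ into $P*U$.
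- **(ii)** Multiplication by $s(t-2\delta)$ turns it into $s(\tau+d-2\delta)U$. The same holds for $g$.
- **(iii)** For trains with a common delay, sums, products and $\tanh$ act on the profiles.
- **(iv)** Convolution with $Kk_0$ gives a signal that converges, together with its $D$-derivative, to $\sum_\tau(\int U)\,k_0(t-\tau-d)$.

Rules (i) and (ii) follow directly from the definition. For (iii), the contributing zeros are at least $K^{-1/8}/C$ apart, so at each time all terms but the nearest are negligible. For (iv), write the signal, up to a negligible term, as
$$\sum_\tau\int k_0(t-\tau-d-\theta/K)\,U_K(\theta)\,d\theta$$
and apply (S2). In this form, differentiating $\tau$ produces no factor $K$.

We also note that a signal from a bounded set differs negligibly from one with spectrum in $|\xi|\le K^{1/2}$.

**Step 4: the circuit.** From $r$, form for each $j\ge1$ the train $x_j$ with profile $P_j*u_a$ and delay $d_j+2\delta$. Let $x$ be the sum of those $x_j$ for which $S_j$ is a sample of $s$. The first square computes $\frac12\big(x(t)+s(t-2\delta)\big)^2$.

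Apply to it a smooth even Fourier multiplier, at scale $K$, that equals one near the spectrum of $P_j$ and is supported in $\{0.9<|\xi|<1.1\}$ away from the other spectra. The term $x^2$ is removed, since its spectrum lies in $\{|\xi|\le0.2K\}\cup\{|\xi|\ge1.8K\}$. Up to a negligible error, only $x_j(t)s(t-2\delta)$ remains. By (ii), this is a train with profile $S_jP_j*u_a$. The second square does the same for the samples of $g$.

Delay all these trains to the common delay $R-3\delta$. Add the train with profile $P_0*u_a$ and the same delay, and feed the sum to the second tanh node. By (iii), its output is a train with profile
$$H=\tanh\Big(\sum_jS_jP_j*u_a\Big).$$

The product node has two factors, each a sum over $l$. In the first factor, the $l$th term is the output of the second tanh node, passed through a multiplier and brought to delay $e_l$. This multiplier, again at scale $K$, equals one near the spectrum of $Q_l$ and zero near those of the other $Q_{l'}$. In the second factor, the $l$th term is the train formed from $r$ with profile $Q_l*u_a$ and delay $e_l$.

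Filter the product by $Kk_0$. Terms with different indices have spectra at distance at least $K/C$ from zero, so they become negligible. By (i), (iii), (iv) and Plancherel's theorem, the other terms converge to (S3) with $Y_l=\int H\,(Q_l*u_a)$. This is (S4).

Every Schwartz kernel used here is centered at a delay of at least $\delta$. Cutting it off at distance $\delta/4$ from its center has a negligible effect and makes it a filter. The stated memory bound follows. For two operators, use a common grid and join the two lists of polynomials in Step 2. Only the product node is duplicated. ∎

### S3. A stable feedback model of the flow

We use the persistence theorem for normally hyperbolic manifolds [13] in the following form.

> Let a $C^1$ map on an open subset of a Banach space have a compact normally attracting manifold $\mathcal M$. There are arbitrarily small neighborhoods $\mathcal U$ of $\mathcal M$ such that every map sufficiently $C^1$-close to the given one on $\mathcal U$ has a normally attracting manifold containing all of its bi-infinite orbits in $\mathcal U$. This manifold is the image of an embedding of $\mathcal M$ that tends to the inclusion in $C^1$ as the perturbation tends to zero.

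**An ordinary differential equation.** Put $m=2\dim M+1$. Takens proved that
$$\Xi=(h,Xh,\dots,X^{m-1}h):M\to\mathbb R^m$$
is an embedding for generic pairs $(X,h)$ [14, Theorem 3]. Small perturbations preserve the number and the hyperbolicity of the equilibria. In proving part (a), we may therefore assume that $\Xi$ is an embedding.

Choose $0<\lambda<\gamma<\Lambda$ with $\|D\varphi^t\|\le Ce^{\lambda|t|}$. Write the equation $(d/dt+\Lambda)^mz_1=v$ in companion form as $z'=\mathbf Az+\mathbf Bv$. The pair $(\mathbf A,\mathbf B)$ is controllable. With $h_\Lambda=(X+\Lambda)^mh$, the equation is solved by $z=\Xi(\varphi^tx)$ and $v=h_\Lambda(\varphi^tx)$.

Thus any smooth feedback $v=F(z)$ with $F\circ\Xi=h_\Lambda$ realizes the flow on $\Xi(M)$; compare [15]. We make this manifold attracting by the Gramian method [16].

Start with any such $F$. Linearize along an orbit in $\Xi(M)$ and add a control $\mathbf Bc$. Controllability on every time interval survives both feedback and passage to the normal quotient. In a normal frame transported by the uncontrolled linear flow, the quotient equation is $\zeta'=\beta(t)c$. Therefore
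$$G(t)=\int_0^1e^{-2\gamma\theta}\beta(t+\theta)\beta(t+\theta)^\top d\theta$$
is positive definite.

The expressions $\zeta^\top G^{-1}\zeta$ and $c=-\beta^\top G^{-1}\zeta$ do not depend on the frame. They define a smooth metric and a smooth linear form on the normal bundle. From
$$G'=2\gamma G-\beta\beta^\top+e^{-2\gamma}\beta(t+1)\beta(t+1)^\top$$
we obtain, under this control,
$$(\zeta^\top G^{-1}\zeta)'\le-2\gamma\,\zeta^\top G^{-1}\zeta.$$
Add to $F$ a function that vanishes on $\Xi(M)$ and has this linear form as its normal differential. Take the resulting $F$ to be compactly supported.

Normal components now decay like $e^{-\gamma t}$. Since $\gamma>\lambda$, we can integrate the tangential equation from $+\infty$. Every linearized solution is then a tangent solution plus $O(e^{-\gamma t})$, with bounds proportional to its initial size.

**Loops.** Let $\mathcal H$ be the Banach space of Borel histories $V=(v,\tilde w):(-\infty,0]\to\mathbb R^2$ with finite norm $\sup e^{\gamma t}|V(t)|$. The second component will be used in S4. A causal equation $V(t)=\mathcal F(V)(t)$ for $t>0$ is called a *loop*. Its solution maps $\Phi^t$ send the initial history to the history at time $t$.

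With $k(t)=e^{\mathbf At}\mathbf B$ for $t\ge0$, consider the loop

$$
v=F(k*v),\qquad\tilde w=0 .
\tag{S8}
$$

The map $\iota(x)=(h_\Lambda(\varphi^tx),0)_{t\le0}$ is $C^1$ because $\gamma>\lambda$. It is an embedding because $(k*v)(0)=\Xi(x)$ on its image, and $\Phi^t\iota=\iota\varphi^t$.

The signal $z=k*v$ solves the differential equation above. Hence the normal norm of $D\Phi^T$ is at most $Ce^{-\gamma T}$, while its inverse tangential norm is at most $Ce^{\lambda T}$. Fix an integer $T\ge1$. Then $\iota(M)$ is normally attracting for $\Phi^T$.

We shall twice use the following consequence of persistence. Suppose that the right side of the loop is changed by a $C^1$-small amount, as a map into bounded functions on $[0,T]$, near the solutions on its invariant manifold. The unperturbed linearization is a Volterra equation with bounded kernel, so it is invertible. By the implicit function theorem and compactness, the maps $\Phi^t$ change little in $C^1$ near the manifold, uniformly for $0\le t\le T$. The manifold therefore persists for $\Phi^T$.

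The new manifold is also invariant under each $\Phi^t$, $0\le t\le T$, for which the new loop commutes with the shift by $t$. Indeed, shifting one of its entire solutions gives another bi-infinite orbit of $\Phi^T$ in $\mathcal U$.

**A loop with finite memory.** Replace $F$ by a $C^1$-close smooth function $F_1$ that equals the first-order Taylor polynomial of $F$ near $\Xi(e)$, for each equilibrium $e$. Choose $\kappa\in C_c^\infty((0,\infty))$ of integral one, and $k_1\in C_c^\infty((0,\infty);\mathbb R^m)$ with $\int k_1=\int k$, so that $k_1*\kappa$ is close to $k$ in $L^1(e^{\gamma t}dt)$. The loop

$$
v=F_1(z),\qquad\tilde w=0,\qquad\text{where}\quad s=\kappa*v,\quad z=k_1*s,
\tag{S9}
$$

is a small perturbation of (S8). It has a normally attracting manifold $M_1$, carrying a flow $\psi^t$ that is close to $\varphi^t$. We call the entire solutions on $M_1$ *reference solutions*. They are smooth and form a bounded set.

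The map $z(0)$ embeds $M_1$ in $\mathbb R^m$, and we identify $M_1$ with its image. The time derivative of a reference solution is tangent to $M_1$. Hence $|s'(0)|\le C|z'(0)|$, and $z'(0)$ vanishes only at equilibria of $\psi$.

These equilibria are exactly the constant solutions $v=s=s_e:=\Lambda^mh(e)$, and they are hyperbolic. Indeed, the constants solve (S9), every equilibrium of $\psi$ is near one of $\varphi$, and near each of the latter $\psi^1$ has a unique fixed point, which is hyperbolic. The numbers $s_e$ are distinct, since $\Xi(e)=(h(e),0,\dots,0)$.

Fix $\delta>0$ and $R>7\delta$ with $\operatorname{supp}k_1\subset[6\delta,R]$.

### S4. Proof of Theorem 1(a)

**Step 1: a circuit for the equilibria.** If $E=0$, take the sets $O,O'$ below to be empty and put $\mathcal E=\chi_1=0$.

Otherwise, choose $\varrho>0$ so that the intervals $[s_e-3\varrho,s_e+3\varrho]$ are disjoint and

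$$
F_1(z(0))=f_e+(\ell_e*s)(0)\quad\text{whenever }|s-s_e|\le3\varrho\text{ on }[-R,0].
\tag{S10}
$$

Here $f_e$ is a constant and $\ell_e=DF(\Xi(e))k_1$.

Choose open neighborhoods $O\Subset O'\subset\mathbb R^m$ of the equilibria with two properties. Reference solutions with $z(0)\in\overline{O'}$ satisfy $|s-s_e|\le\varrho$ on $[-R,0]$ for some $e$. Backward orbits of $\psi$ that stay in $O$ lie in local unstable manifolds. Let $\chi_1$ be a smooth cutoff supported in $O'$ and equal to one near $\overline O$.

We use a two-level table, as in memorization results for feedforward networks [17]. Let $\nu=\lceil\sqrt E\rceil$. Split the ordered values $s_e$ into at most $\nu$ consecutive blocks of at most $\nu$ values. Write $e=(i,j)$ for position $j$ in block $i$.

Differences of at most $\nu-1$ step functions of $s$ give the indicators $\alpha_i$ of the blocks. Differences of the $\nu-1$ step functions of $s-\sum_i\theta_{ij}\alpha_i$ give the indicators $\beta_j$ of the positions. Here $\theta_{ij}$ separates positions at most $j$ from the later positions of block $i$. All thresholds are chosen outside the intervals above. Set

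$$\mathcal E(s)(t)=\sum_j\beta_j(t-6\delta)\sum_i\Big[f_{ij}\,\alpha_i(t-6\delta)+\big(\ell_{ij}*(\alpha_is)\big)(t)\Big],$$

with zero coefficients at unused positions.

Replace each step function by $\frac12(1+\tanh(K_0\,\cdot))$. As $K_0\to\infty$, the functional $\mathcal E(s)(0)$ tends to $F_1(z(0))$ in $C^1$ on the sets in (S10). For every $s$, it depends only on $s|_{[-R,-6\delta]}$. The circuit has at most $2\nu-2$ tanh nodes and $2\nu$ products, so it costs at most $6\nu-2$ neurons.

**Step 2: zero crossings away from the equilibria.** Consider the arcs $t\mapsto\psi^tx$, for $t\in[-R,-R+\delta]$ and $x\in M_1\setminus O$. They form a $C^1$-compact family of regular curves in $\mathbb R^m$. We construct a smooth function $\Gamma_0$ with a simple zero in the interior of every arc.

For some $c>0$, every arc belongs to one of the compact families $\mathcal K_i=\{\max|z_i'|\ge c\}$, $1\le i\le m$. Suppose that a smooth function is nonconstant on all arcs of $\mathcal K_1,\dots,\mathcal K_{i-1}$, and add $\eta^{1/2}\sin(z_i/\eta)$ to it. For small $\eta$ it remains nonconstant on those arcs. It also has a large derivative somewhere on each arc of $\mathcal K_i$.

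By induction, some smooth $\Gamma_*$ is nonconstant on every arc. By compactness, each arc has a subinterval of fixed length on which the derivative of $\Gamma_*$ is bounded away from zero. Thus $\Gamma_0=\sin(\Gamma_*/\eta)$ works for small $\eta$.

**Step 3: the first crossing after leaving an equilibrium.** The network must generate the crossings of Step 2 by means of earlier crossings. An orbit that leaves an equilibrium therefore needs a first one.

Let $\chi_2$ be a smooth cutoff that equals one near the union of the arcs and zero near the equilibria. Put $\mathcal C=M_1\cap\operatorname{supp}\chi_2$, and define

$$I(t)=\int_{t-R}^ts'(t')^2\,dt',\qquad\Omega(t)=\int_{t-T_1}^tI(t')\,dt'.$$

Since $s'=\kappa'*v$, one square computes $\Omega$. Its value at time $0$ defines a $C^1$ function on $M_1$, also written $\Omega$. The identity $z'=k_1*s'$ gives $I(0)\ge|z'(0)|^2/C$, so $\Omega$ vanishes only at equilibria.

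On local unstable manifolds, $|z'(t)|\le Ce^{ct}|z'(0)|$ for $t\le0$ and some $c>0$. Hence
$$I(-T_1)\le Ce^{-2cT_1}|z'(0)|^2.$$
Fix $T_1$ so large that $\Omega'(0)=I(0)-I(-T_1)$ is positive on these manifolds, except at the equilibria.

Choose $\eta_0>0$ smaller than the minimum of $\Omega$ on $\psi^{[-R,0]}(\mathcal C)$, and set
$$w^\circ=\chi_2\,(\Gamma_0-\Omega+\eta_0),\qquad\Gamma=\Omega-\eta_0+w^\circ .$$
If $E=0$, take $\chi_2=1$ and omit $\Omega$ and $\eta_0$ throughout.

Call $x\in M_1$ *served* if $t\mapsto\Gamma(\psi^tx)$ has a simple zero in $(-R,-R+\delta)$. The served points form an open set, which contains $M_1\setminus O$ by Step 2.

We claim that every $x\in\mathcal C$ has a served point on its backward orbit. This is clear if that orbit is not contained in $O$. Otherwise it lies in a local unstable manifold, so $\Omega(\psi^tx)\to0$ as $t\to-\infty$. Thus $\Omega(\psi^{t_0}x)=\eta_0$ for some $t_0<-R$. This point is outside $\mathcal C$, so $\Gamma=\Omega-\eta_0$ near it, and the zero is simple. Shifting the orbit to place this zero at time $-R+\delta/2$ proves the claim.

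By compactness and a partition of unity,
$$w^\circ=\sum_iw_i\circ\psi^{-t_i}$$
for finitely many $t_i\ge0$ and $C^1$ functions $w_i$ with compact supports in the served set. Approximate the $w_i$ in $C^1$ by smooth functions on $\mathbb R^m$, keeping their names. We can arrange that their supports meet $M_1$ inside a fixed compact served set $\mathcal C'\supset M_1\setminus O$.

For arbitrary signals $(v,\tilde w)$, define

$$
w=\tilde w+\sum_iw_i\big(z(\cdot-t_i)\big),\qquad g=\Omega-\eta_0+\kappa_1*w,
\tag{S11}
$$

where $\kappa_1\in C_c^\infty((0,\infty))$ is a narrow approximate identity. Along the reference solution through $x$, the signal $g$ is as close as we wish to $\Gamma(\psi^tx)$, in $C^1$ with respect to time. So it has a simple zero in $(-R,-R+\delta)$ for every $x\in\mathcal C'$. By compactness, we can choose $\chi,\omega\ge0$ such that $\mathcal N(g)\ge2$ for all these reference solutions.

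**Step 4: the complete circuit.** Again by compactness, the reference solutions have a bounded neighborhood $\mathcal V$, in the weighted norm on $(-\infty,T]$, on which the following hold at all times $t\in[-\max t_i,T]$:

- $\mathcal N(g(t+\cdot))\ge1$ whenever $z(t)$ is in the support of $1-\chi_1$ or of some $w_i$;
- the hypothesis of (S10), shifted to time $t$, holds whenever $z(t)\in\operatorname{supp}\chi_1$.

This neighborhood does not depend on $K_0$. Choose $K_0$ so large that $\chi_1(z)(F_1(z)-\mathcal E(s))$ is $C^1$-small on $\mathcal V$.

On $\mathcal V$, the two operators
$$(1-\chi_1(z))\big(F_1(z)-\mathcal E(s)\big)\qquad\text{and}\qquad\sum_iw_i\big(z(\cdot-t_i)\big)$$
have the form required by the Proposition. To obtain the functionals $\mathcal G_i$, multiply each term by a smooth function of $\mathcal N$ that equals $1/\mathcal N$ for $\mathcal N\ge1$.

The memory bound is fixed in advance, so only a fixed time window matters. Set $(v,\tilde w)$ to zero outside this window. Then $(s,g)$ and its variations in unit directions range over a bounded set.

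Apply the Proposition, add $\mathcal E$ to the first output, and substitute (S1). We obtain a tanh circuit with inputs $(v,w)$. Its outputs $\mathcal O_1,\mathcal O_2$ are arbitrarily $C^1$-close on $\mathcal V$ to $F_1(z)$ and $\sum_iw_i(z(\cdot-t_i))$, respectively.

The Proposition uses $2+2+4=8$ neurons. If $E>0$, the circuits for $\mathcal E$ and $\Omega$ add at most $6\nu-1$. In all cases, $q\le8+6\lceil\sqrt E\rceil$.

**Step 5: sampling and closing the loop.** Let $\Delta=1/N$. Evaluate the neurons only at the times $k\Delta$, and hold their values $\boldsymbol r_k$ on $(k\Delta,(k+1)\Delta]$.

The inputs enter through smooth kernels. Hence all signals of the unsampled circuit, and their variations, have bounded time derivatives. By induction along the acyclic circuit, sampling changes the outputs by $O(\Delta)$ in $C^1$ on $\mathcal V$.

Close the loop by setting $v=\mathcal O_1$ and $w=\mathcal O_2$. In the variables $(v,\tilde w)$ of (S11), this is an arbitrarily small $C^1$ perturbation of (S9), and it commutes with the shift by $\Delta$. By S3, it has a normally attracting manifold $M_2=\iota_2(M)$ that is invariant under its solution map $\Phi^\Delta$.

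Put $f=\iota_2^{-1}\Phi^\Delta\iota_2$. If the two successive perturbations are small enough, then $z(0)\circ\iota_2$ is $C^1$-close to $\Xi$. Likewise, $f^k$ is $C^1$-close to $\varphi^{k\Delta}$, uniformly for $0\le k\le N$.

The outputs are constants plus filtered neurons. Substituting them for the inputs expresses the argument of each neuron at time $k\Delta$ as an affine function of $\boldsymbol r_{k-1},\dots,\boldsymbol r_{k-L}$. The coefficients do not depend on $k$, and $L\Delta$ is bounded independently of $N$. This is a network of the form (1).

Let $\mathcal R$ be the $C^1$ map that assigns to a history the circuit's response $(\boldsymbol r_{-1},\dots,\boldsymbol r_{-L})$, and put $\Psi=\mathcal R\circ\iota_2$. Then $\mathcal T\Psi=\Psi f$. After enlarging $L\Delta$ by a fixed amount, $z(0)\circ\iota_2$ is an affine function of $\Psi$. So $\Psi$ is an embedding, and the first component of $z(0)$ is an affine readout $y$ with $y\circ\Psi$ close to $h$ in $C^1$.

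It remains to prove normal attraction in $\mathbb R^{qL}$. Take any vector $\xi$ at $\Psi(x)$ and propagate it by the linearized network. Define the variations of $v,w$ through the output filters for $t>0$, and as zero for $t\le0$.

By induction along the circuit, after a fixed time the variations of the neurons equal the circuit's linearized response to these signals. From then on, the signals solve the linearized loop. Consequently, for some integer $T_2$ and uniformly bounded linear maps $\mathcal B_x:\mathbb R^{qL}\to\mathcal H$,

$$D\mathcal T^{N(T_2+jT)}\xi=D\mathcal R\;D\Phi^{jT}\,\mathcal B_x\xi\qquad(j\ge0),$$

with the derivatives taken along the orbit of $x$.

The map $D\mathcal R$ sends tangent spaces of $M_2$ onto those of $\Psi(M)$. Hence the normal norm on the left is at most a constant times that of $D\Phi^{jT}$. The inverse tangential norms are comparable by conjugacy. Taking $j$ large shows that $\Psi(M)$ is normally attracting. ∎

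### S5. Proof of Theorem 1(b)

Suppose that $q$ neurons reconstruct $(X,h)$ with every accuracy. Fix small disjoint balls around the equilibria. For small $\varepsilon$, the map $f^N$ has exactly one fixed point $x_e$ in the ball around $e$. This point is hyperbolic and tends to $e$ as $\varepsilon\to0$.

The point $f(x_e)$ is also fixed by $f^N$. It is within $\varepsilon$ of $\varphi^\Delta(x_e)$, so it lies in the same ball. Thus $f(x_e)=x_e$, and $\Psi(x_e)=(\boldsymbol r^e,\dots,\boldsymbol r^e)$ for some $\boldsymbol r^e\in\mathbb R^q$. With $\overline W=\sum_jW_j$ and $\overline{\boldsymbol c}=\sum_j\boldsymbol c_j$, we get

$$
\boldsymbol r^e=\tanh(\boldsymbol b+\overline W\boldsymbol r^e),\qquad c_0+\overline{\boldsymbol c}\cdot \boldsymbol r^e\longrightarrow h(e)\quad(\varepsilon\to0).
\tag{S12}
$$

Each $\boldsymbol r^e$ is a nondegenerate solution of the first equation. Indeed, a nonzero null vector $\xi$ of its linearization would give a vector $(\xi,\dots,\xi)$ fixed by $D\mathcal T$. Normal attraction would force this vector to be tangent to $\Psi(M)$, contradicting the hyperbolicity of $x_e$.

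Consider all tuples $(\overline W,\boldsymbol b,c_0,\overline{\boldsymbol c},(\boldsymbol r^e)_e)$ in which every $\boldsymbol r^e$ is a nondegenerate solution. By the implicit function theorem, they form a manifold of dimension
$$q^2+q+1+q=(q+1)^2.$$
This manifold is definable in the real exponential field, which is o-minimal [18]. In an o-minimal structure, neither definable maps nor closures increase dimension [19].

Let $\mathcal Z_q\subset\mathbb R^E$ be the closure of the set of all resulting vectors $(c_0+\overline{\boldsymbol c}\cdot\boldsymbol r^e)_e$. It has dimension at most $(q+1)^2$, so it is nowhere dense when $(q+1)^2<E$. By (S12), it contains $(h(e))_e$.

The evaluation map $h\mapsto(h(e))_e$ is continuous and open. The observables whose values avoid the finitely many sets $\mathcal Z_q$ with $(q+1)^2<E$ therefore form an open and dense set. For each of them, $(q(X,h)+1)^2\ge E$. ∎
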